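\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,enumerate,natbib}
\usepackage[margin=2.5cm]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\op{\mathrm{op}}
\def\tr{\mathrm{tr}}
\def\diag{\mathrm{diag}}
\def\Var{\mathrm{Var}}
\def\Cov{\mathrm{Cov}}

\begin{document}

\title{\Large\bf Sharp rate conditions for panel regression with common factors and factor loadings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the panel regression of Beyhum and Gautier, in which the outcome and the regressors share $r$ factors and their loadings. There are $N$ units and $T\le N$ periods, $r=o(T)$, the errors have operator norm $O_P(\sqrt N)$, and the factor strengths $s_j$ are of larger order than $\sqrt N$. We find the optimal rate for the regression coefficients in two settings. In the first, the only further requirement is that the regression on the true factors and loadings be asymptotically normal. The optimal rate is $(NT)^{-1/2}+\sqrt N\,T^{-1}\sum_j s_j^{-1}$, and the two-step principal components estimator attains it. In the second, the regression among the errors is asymptotically normal, and the factors and loadings are independent standardized variables with four moments, independent of the errors. The dependence within the errors is otherwise unrestricted. The optimal rate is $(NT)^{-1/2}+\sqrt r\,T^{-3/2}$, and a new estimator based on free deconvolution attains it. In each setting, the oracle normal limit is attainable if and only if the second term is negligible. With a fixed number of strong factors, the condition $N/T^2\to0$ is therefore necessary in both. In a square panel with factors of strength $\sqrt{NT/r}$, the number of factors allowed rises from $o(N^{1/4})$ to $o(N^{1/3})$ in the first setting and to $o(N)$ in the second.
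\end{abstract}

\section{Introduction}

We ask how accurately $\beta\in\R^K$ can be estimated from $N\times T$ matrices $Y,X_1,\dots,X_K$ generated by
\begin{equation}\label{model}
Y=\sum_{k=1}^K\beta_kX_k+\sum_{j=1}^r\delta_j\lambda_jf_j^\top+E,\qquad X_k=\sum_{j=1}^r\delta_{kj}\lambda_jf_j^\top+E_k .
\end{equation}
Here $f_j\in\R^T$ is the $j^{th}$ factor, $\lambda_j\in\R^N$ collects its loadings, the scalars $\delta_j,\delta_{kj}$ are nonrandom, and $E,E_1,\dots,E_K$ are errors. The model is symmetric in its two dimensions, so we take $T\le N$.

This specification of the interactive effects model of \citet{pesaran} and \citet{bai} is due to \citet{bg}, henceforth BG.\footnote{The statement numbers and rate conditions that we quote are those of the arXiv version.} They estimate both the factors and the loadings by principal components analysis (PCA), project them out, and run least squares. Their theory asks little of the errors: essentially a bound on their operator norm, and a central limit theorem for the regression on the true factors and loadings. The price is a condition on the shape of the panel. They require $\sqrt N/T\to0$ with a fixed number of strong factors, and $r^2\sqrt N/T\to0$ with $r$ factors of strength $\sqrt{NT/r}$.

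Other results rest on more structure in the errors. The factor augmented estimator of \citet{ghs} allows $T/N\to0$ and $N/T^3\to0$, and \citet{higgins} treats fixed $T$. For i.i.d.\ Gaussian errors and a bounded number of factors of any strength, \citet{zhu} shows that the minimax rate is $(NT)^{-1/2}$. For factors of any strength, \citet{awz} build confidence intervals with an allowance for bias that grows with the number of factors. \citet{fw}, \citet{fk} and \citet{jw} let the number of fitted factors grow in order to approximate nonparametric heterogeneity. These papers do not determine whether the conditions of BG are needed.

We answer this question for factors above the noise level. Our first result concerns errors restricted as in BG. For any strengths $s_1,\dots,s_r$ of larger order than $\sqrt N$, with $r=o(T)$, the oracle normal limit can be attained if and only if
\begin{equation}\label{cond1}
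\frac{N}{\sqrt T}\sum_{j=1}^r\frac1{s_j}\to0 ,
\end{equation}
and the estimator of BG then attains it. So their first condition cannot be relaxed by any estimator. In their second condition, $r^2$ can be replaced by $r^{3/2}$ and by nothing of smaller order. The lower bound comes from two processes with different coefficients and exactly the same distribution of the data.

In one of these processes the loadings are correlated with the errors. Our second and main result shows what is gained when this is ruled out. Let the factors and loadings be independent standardized variables with four moments, independent of the errors, and let the central limit theorem hold for the regression among the errors themselves. For the same range of $r$ and $s_j$, the oracle limit can then be attained if and only if
\begin{equation}\label{cond2}
\sqrt{rN}/T\to0 .
\end{equation}
The strengths no longer appear. In a square panel any $r=o(N)$ is allowed, although the errors may have arbitrary serial, cross-sectional and cross-equation dependence within the two restrictions above. We know of no earlier normal limit in this range. The positive half uses a new estimator, which recovers the Gram matrix of arbitrary errors by a contour integral. The negative half holds even if the factors are observed.

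The new estimator borrows from random matrix theory. It is built on the operator-valued $R$-transform of \citet{voiculescu}, whose rectangular version is due to \citet{benaych}. Contour integrals that isolate part of a spectrum are used for estimation by \citet{mestre}, and for free deconvolution by \citet{chhaibi}. Our proof adds the factors one at a time, as \citet{mp} do with rank one matrices, and moves the spectral parameter so that the resolvent is nearly a martingale, as in \citet{vsw}. What is new is the estimator and its error bound, which requires no model for the distribution of the errors.

Section \ref{sec:est} defines the two estimators. Sections \ref{sec:one} and \ref{sec:two} treat the two settings, and Section \ref{sec:ex} gives examples. The Appendix contains the proofs.

\medskip\noindent\textbf{Preliminaries.} For a matrix $A$, we write $\sigma_j(A)$ for its $j^{th}$ largest singular value, $A^+$ for its pseudoinverse, and $|A|_\op$, $|A|_2$, $|A|_*$ for its operator, Frobenius and nuclear norms. We set $\langle A,B\rangle=\tr(A^\top B)$. The number $K$ is fixed, and $T\to\infty$ as $N\to\infty$. The abbreviation w.p.a.\ 1 means with probability approaching one. Every part of a data generating process (DGP) may depend on $N$, including $\beta$, which stays bounded. Throughout, we fix sequences $r\ge1$ and $s_1\ge\dots\ge s_r$ such that
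\begin{equation}\label{standing}
r=o(T),\qquad s_r/\sqrt N\to\infty .
\end{equation}

We call random $N\times T$ matrices $(A,A_1,\dots,A_K)$ \emph{regular} if, for some $\sigma>0$ and some positive definite $\Sigma$,
$$\frac{\langle A_k,A_l\rangle}{NT}\xrightarrow{\P}\Sigma_{kl},\qquad \frac{|A|_2^2}{NT}\xrightarrow{\P}\sigma^2,\qquad \frac{(\langle A_k,A\rangle)_{k=1}^K}{\sqrt{NT}}\xrightarrow{d}\mathcal N(0,\sigma^2\Sigma).$$
Each of our two classes of DGPs imposes one such condition. An estimator \emph{has the oracle limit} over a class if $\sqrt{NT}(\widehat\beta-\beta)\xrightarrow{d}\mathcal N(0,\sigma^2\Sigma^{-1})$ along every sequence of DGPs in it. A sequence $\eta_N$ is the \emph{optimal rate} if some estimator has error $O_P(\eta_N)$ along every such sequence and none has error $o_P(\eta_N)$ along every such sequence. Estimators may depend on $r$ and $s_1,\dots,s_r$.

\section{The estimators}\label{sec:est}

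Put $X_0=Y$, $\delta_{0j}=\delta_j+\sum_k\beta_k\delta_{kj}$, $E_0=E+\sum_k\beta_kE_k$ and $\Pi_k=\sum_j\delta_{kj}\lambda_jf_j^\top$. Then $X_k=\Pi_k+E_k$ for $k=0,\dots,K$. As in BG, let $Y_u=(X_0,\dots,X_K)$ and $Y_v=(X_0^\top,\dots,X_K^\top)$, and define $\Pi_u,\Pi_v,E_u,E_v$ in the same way. For $z=u,v$, let $r_z$ be the rank of $\Pi_z$, $P_z$ the orthogonal projector on its column space, and $M_z=I-P_z$. We write $\widetilde A=M_uAM_v$.

Both estimators start from a symmetric matrix $\widehat S$ indexed by $\{0,\dots,K\}$. With $X$ standing for the indices $1,\dots,K$, they set
\begin{equation}\label{slope}
\widehat\beta=\widehat S_{XX}^{-1}\widehat S_{X0},\qquad \widehat\Sigma=\frac{\widehat S_{XX}}{NT},\qquad \widehat\sigma^2=\frac{\widehat S_{00}-\widehat S_{0X}\widehat\beta}{NT}.
\end{equation}
Both use a level $L$ that separates the factors from the errors. We take $L=(s_r\sqrt N)^{1/2}$ unless stated otherwise. Section \ref{sec:ex} gives a data-driven alternative. An estimator is set to zero whenever it is not defined.

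\medskip\noindent\textbf{The two-step estimator.} Let $\widehat r_z$ be the number of singular values of $Y_z$ above $L$. Let $\widehat M_z$ project on the orthogonal complement of the first $\widehat r_z$ left singular vectors of $Y_z$, and put $\widehat E_k=\widehat M_uX_k\widehat M_v$. The estimator $\widehat\beta^{PCA}$ of BG is \eqref{slope} with $\widehat S^{PCA}_{kl}=\langle\widehat E_k,\widehat E_l\rangle$.

\medskip\noindent\textbf{The deconvolution estimator.} Let $W=Y_v^\top$, which stacks $X_0,\dots,X_K$ vertically, and let
$$H=\begin{pmatrix}0&W\\W^\top&0\end{pmatrix},\qquad \mathcal D=\left\{\diag(A\otimes I_N,\ \alpha I_T):\ A\in\C^{(K+1)\times(K+1)},\ \alpha\in\C\right\}.$$
Denote by $\tau$ the orthogonal projection on $\mathcal D$. It replaces each $N\times N$ block of the upper left corner, and the lower right $T\times T$ block, by its average diagonal entry times the identity. It sets the other blocks to zero. For $w\in\C$ with $|w|=L$, consider the equation
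\begin{equation}\label{fixed}
\tau\left((I+a-H/w)^{-1}\right)=I,\qquad a\in\mathcal D,\quad |a|_\op\le1/20 .
\end{equation}
Write its solution as $a(w)=\diag(A(w)\otimes I_N,\alpha(w)I_T)$. The estimator $\widehat\beta^{FD}$ is \eqref{slope} with
\begin{equation}\label{SFD}
\widehat S^{FD}=\frac N{2\pi}\int_0^{2\pi}w^2A(w)\,d\vartheta,\qquad w=Le^{\mathrm i\vartheta}.
\end{equation}
We call $L$ \emph{admissible} for $W$ if $W$ has no singular value in $(L/200,200L)$ and at most $T/200$ singular values in $[200L,\infty)$. The constants have not been optimized.

\begin{lemma}\label{lem:def}
If $L$ is admissible, then \eqref{fixed} has a unique solution. The iteration $a\mapsto a+\tau((I+a-H/w)^{-1})-I$, started at $0$, converges to it geometrically. The matrix $\widehat S^{FD}$ is real and symmetric, and it is constant on any interval of admissible values of $L$.
\end{lemma}

The idea behind \eqref{SFD} is that $a(w)$ is a rescaled $R$-transform, so it is nearly additive over independent components of $W$. The errors contribute a series in $1/w$, whose $w^{-2}$ coefficient contains their Gram matrix. A factor stronger than $L$ contributes a series in nonnegative powers of $w$. The integral keeps the $w^{-2}$ coefficient and so removes the factors, whatever their strengths.

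\section{Errors restricted in operator norm}\label{sec:one}

Our first class consists of the DGPs that satisfy \eqref{model} and the following assumption.

\begin{assumption}\label{A1} For $z=u,v$:
\begin{enumerate}[\textup{(}i\textup{)}]
\item $|E_z|_\op=O_P(\sqrt N)$;
\item w.p.a.\ 1, $\sigma_j(\Pi_z)\ge s_j/2$ for all $j\le r_z$;
\item $(\widetilde E,\widetilde E_1,\dots,\widetilde E_K)$ is regular.
\end{enumerate}
\end{assumption}
Condition (iii) is Assumption 3.1 of BG, and (i) is maintained in their examples. Define
$$\kappa_N=\frac{\sqrt N}{T}\sum_{j=1}^r\frac1{s_j},$$
which tends to zero by \eqref{standing}.

\begin{theorem}\label{thm:pca}
Let $\rho=\max(|E_u|_\op,|E_v|_\op)$. Whenever $\widehat r_u=r_u$ and $\widehat r_v=r_v$,
\begin{equation}\label{pcabound}
\max_{0\le k,l\le K}\left|\widehat S^{PCA}_{kl}-\langle\widetilde E_k,\widetilde E_l\rangle\right|\le16\rho^3\left(|\Pi_u^+|_*+|\Pi_v^+|_*\right).
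\end{equation}
Under Assumption \ref{A1}, $\widehat\beta^{PCA}-\beta=O_P((NT)^{-1/2}+\kappa_N)$, and $\widehat\Sigma$ and $\widehat\sigma^2$ are consistent. If \eqref{cond1} also holds, $\widehat\beta^{PCA}$ has the oracle limit.
\end{theorem}

For equal strengths, a term of the order of \eqref{pcabound} already appears in the proof of BG. The improvement is that their other term, which involves the size of the data matrices and leads to their Assumption 3.2 (vii), is not needed. The next theorem shows that what remains cannot be removed.

\begin{theorem}\label{thm:low1}
There are two sequences of DGPs that satisfy Assumption \ref{A1} with $\sigma^2=1$ and $\Sigma=I_K$, and have the following properties for large $N$.
\begin{enumerate}[\textup{(}i\textup{)}]
\item They give the same distribution to $(Y,X_1,\dots,X_K)$.
\item In the first $\beta_1=0$, and in the second $\beta_1=(\sqrt2+o(1))\kappa_N$.
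\item In both, the factors are nonrandom, the loadings and errors of the $N$ units are i.i.d.\ centered Gaussian vectors, $r_u=r_v=r$, and $\max_{j,z}|\sigma_j(\Pi_z)/s_j-1|\xrightarrow{\P}0$.
\item In the first, the errors have i.i.d.\ $\mathcal N(0,1)$ entries and are independent of the loadings.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:one}
Over the class defined by Assumption \ref{A1}, the optimal rate is $(NT)^{-1/2}+\kappa_N$. An estimator with the oracle limit exists if and only if \eqref{cond1} holds.
\end{corollary}

The loss is not confined to unusual designs. A confidence interval for $\beta_1$ with asymptotic level $1-\alpha$ over the class must contain both values in (ii) with probability at least $1-2\alpha-o(1)$. Its length is then at least of order $\kappa_N$, even when the errors are in fact i.i.d.\ Gaussian.

\section{Factors and loadings independent of the errors}\label{sec:two}

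\subsection{Assumptions}

Let $\Lambda=(\lambda_1,\dots,\lambda_r)$ and $F=(f_1,\dots,f_r)$. Define
$$\theta_j=\sqrt{NT}\,|(\delta_{0j},\dots,\delta_{Kj})|_2,\qquad \underline\theta=\min_j\theta_j,\qquad \mathcal A=\left\{\sigma_r(\Lambda)\ge\tfrac12\sqrt N,\ \sigma_r(F)\ge\tfrac12\sqrt T\right\}.$$
Our second class consists of the DGPs that satisfy \eqref{model} and the following assumption.

\begin{assumption}\label{A2} For some constant $\mu$:
\begin{enumerate}[\textup{(}i\textup{)}]
\item the $2r$ vectors $\lambda_1,\dots,\lambda_r,f_1,\dots,f_r$ are independent, and each of them, say $x$, has mean zero, identity covariance, and $\Var(x^\top Mx)\le\mu|M|_2^2$ for every real matrix $M$;
\item $\P(\mathcal A)\to1$, and $\theta_j\ge s_j/2$ for all $j$;
\item $(E,E_1,\dots,E_K)$ is independent of $(\Lambda,F)$;
\item $|E_v|_\op=O_P(\sqrt N)$, and $(E,E_1,\dots,E_K)$ is regular.
\end{enumerate}
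\end{assumption}

Regularity is now imposed on the errors and not on their projections, as in conditions (ii) and (iv) of Lemma 3.1 in BG. So this class is not defined as a subclass of the first. The errors need not be centered, stationary or mixing, and $E$ may be correlated with leads and lags of the $E_k$. Serially correlated factors are excluded.

\begin{lemma}\label{lem:iid}
Let all entries of $\Lambda$ and $F$ be independent and identically distributed within each column, with mean zero, variance one and uniformly bounded fourth moments. Then Assumption \ref{A2} (i) holds and $\P(\mathcal A)\to1$. If the columns have arbitrary means, the same is true of $O_N^\top\Lambda$ and $O_T^\top F$, where the columns of $O_n$ are an orthonormal basis of the vectors of $\R^n$ with sum zero.
\end{lemma}

Nonzero means, as in the simulations of BG, are thus handled by the two-way within transformation $X_k\mapsto O_N^\top X_kO_T$. Condition (iv) then refers to the transformed errors.

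\subsection{Convergence results}

The next theorem is a finite sample statement in which the errors are arbitrary fixed matrices. Let $S_{kl}=\langle E_k,E_l\rangle$ for $0\le k,l\le K$.

\begin{theorem}\label{thm:fd}
There are constants $c,C>0$, depending only on $K$ and $\mu$, with the following property. Let Assumption \ref{A2} (i) hold, let $r\le cT$, and let $E_0,\dots,E_K$ be nonrandom with $|E_v|_\op\le\rho$, where $0<200\rho\le\underline\theta/1000$. On $\mathcal A$, every $L\in[200\rho,\underline\theta/1000]$ is admissible and gives the same $\widehat S^{FD}$. Moreover,
$$\E\left[\left|\widehat S^{FD}-S\right|_\op\mathbf 1_{\mathcal A}\right]\le C\rho^2\sqrt{r/T}.$$
\end{theorem}

Put $\omega_N=\sqrt r\,T^{-3/2}$.

\begin{corollary}\label{cor:fd}
Under Assumption \ref{A2}, $\widehat\beta^{FD}-\beta=O_P((NT)^{-1/2}+\omega_N)$, and $\widehat\Sigma$ and $\widehat\sigma^2$ are consistent. If \eqref{cond2} also holds, $\widehat\beta^{FD}$ has the oracle limit.
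\end{corollary}

\subsection{Lower bound}

\begin{theorem}\label{thm:low2}
Consider the class defined by Assumption \ref{A2}, and allow estimators to use $F$ in addition to the data.
\begin{enumerate}[\textup{(}i\textup{)}]
\item The class contains two sequences of DGPs, $\P^{(0)}$ and $\P^{(1)}$, such that every estimator satisfies
$$\liminf_{N\to\infty}\ \max_{m=0,1}\ \P^{(m)}\left(|\widehat\beta_1-\beta_1|\ge\omega_N/80\right)\ge1/4 .$$
In both, the loadings are i.i.d.\ $\mathcal N(0,1)$, the factors are i.i.d.\ random signs, $\E[E\mid X_1,\dots,X_K,\Lambda,F]=0$, and $\theta_j\sim\sqrt{2NT}\,\delta_j\sim s_j$ uniformly in $j$.
\item If \eqref{cond2} fails, no estimator has the oracle limit over the class.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:two}
Over the class defined by Assumption \ref{A2}, the optimal rate is $(NT)^{-1/2}+\omega_N$. An estimator with the oracle limit exists if and only if \eqref{cond2} holds.
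\end{corollary}

The obstruction is a random version of the bias of \citet{nickell}. In the construction, $E_{it}$ is uncorrelated with $E_{1it}$, but it has small covariances with $E_{1it'}$ for $t'\ne t$. A part of these covariances that is aligned with the factors cannot be told apart from a change in $\beta$, however large $N$ is. The bound does not apply to models in which $E$ is assumed independent of the regressors.

\section{Examples}\label{sec:ex}

We first remove the need to know $s_r$, using a variant of the eigenvalue ratio of \citet{ah}. Let $\check r_z$ maximize $\sigma_j(Y_z)/\max(\sigma_{j+1}(Y_z),\sqrt N)$ over $1\le j<T$.

\begin{lemma}\label{lem:tune}
Suppose that $\max_{j<r_z}\sigma_j(\Pi_z)/\sigma_{j+1}(\Pi_z)=o_P(\sigma_{r_z}(\Pi_z)/\sqrt N)$ and $r_z\ge1$, for $z=u,v$. Then Theorem \ref{thm:pca} remains true with $\check r_z$ in place of $\widehat r_z$, and Corollary \ref{cor:fd} remains true with $L=(\sqrt N\,\sigma_{\check r_v}(Y_v))^{1/2}$.
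\end{lemma}

The hypothesis holds in the first two examples below whenever the singular values of $\Pi_z$ are of the exact order stated. These are the two examples of BG.

\medskip\noindent\textbf{Example 1.} Let $r$ be fixed and $s_j\asymp\sqrt{NT}$. In both classes the optimal rate is $(NT)^{-1/2}+T^{-3/2}$. Adding units beyond $N\asymp T^2$ does not improve the rate, and the condition $\sqrt N/T\to0$ of BG is necessary.

\medskip\noindent\textbf{Example 2.} Let $s_j\asymp\sqrt{NT/r}$, so that \eqref{standing} reduces to $r=o(T)$. Then $\kappa_N\asymp(r/T)^{3/2}$. The conditions for the oracle limit are as follows.

\begin{center}\small
\begin{tabular}{|l|c|c|c|}
\hline
&Condition&Case $N=T$&Status\\\hline
BG&$r^2\sqrt N/T\to0$&$r=o(N^{1/4})$&sufficient\\
Assumption \ref{A1}&$r^{3/2}\sqrt N/T\to0$&$r=o(N^{1/3})$&necessary and sufficient\\
Assumption \ref{A2}&$r^{1/2}\sqrt N/T\to0$&$r=o(N)$&necessary and sufficient\\\hline
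\end{tabular}
\end{center}

\noindent\textbf{Example 3.} Let $N=T$, $r=2$ and $s_1\asymp N$. Assumption 3.2 (vii) of BG, with their rate for PCA, requires $s_2/N^{3/4}\to\infty$. By Theorem \ref{thm:pca}, the two-step estimator with $\widehat r_z$ has the oracle limit under Assumption \ref{A1} as soon as $s_2/\sqrt N\to\infty$.

\begin{thebibliography}{99}\small
\bibitem[Ahn and Horenstein(2013)]{ah} S.~C. Ahn and A.~R. Horenstein. Eigenvalue ratio test for the number of factors. \emph{Econometrica}, 81:1203--1227, 2013.
\bibitem[Armstrong et al.(2022)]{awz} T.~B. Armstrong, M. Weidner and A. Zeleneev. Robust estimation and inference in panels with interactive fixed effects. arXiv:2210.06639, 2022.
\bibitem[Bai(2009)]{bai} J. Bai. Panel data models with interactive fixed effects. \emph{Econometrica}, 77:1229--1279, 2009.
\bibitem[Benaych-Georges(2009)]{benaych} F. Benaych-Georges. Rectangular random matrices, related convolution. \emph{Probability Theory and Related Fields}, 144:471--515, 2009.
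\bibitem[Beyhum and Gautier(2020)]{bg} J. Beyhum and E. Gautier. Factor and factor loading augmented estimators for panel regression. arXiv:2010.01837, 2020. Revised version in \emph{Journal of Business \& Economic Statistics}, 41, 2023.
\bibitem[Chhaibi et al.(2023)]{chhaibi} R. Chhaibi, F. Gamboa, S. Kammoun and M. Velasco. Estimation of large covariance matrices via free deconvolution: computational and statistical aspects. arXiv:2305.05646, 2023.
\bibitem[Davidson and Szarek(2001)]{ds} K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, volume 1, 317--366, 2001.
\bibitem[Freeman and Kristensen(2026)]{fk} H. Freeman and D. Kristensen. Inference on linear regressions with two-way unobserved heterogeneity. arXiv:2605.06491, 2026.
\bibitem[Freeman and Weidner(2023)]{fw} H. Freeman and M. Weidner. Linear panel regressions with two-way unobserved heterogeneity. \emph{Journal of Econometrics}, 237, 2023.
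\bibitem[Greenaway-McGrevy et al.(2012)]{ghs} R. Greenaway-McGrevy, C. Han and D. Sul. Asymptotic distribution of factor augmented estimators for panel regression. \emph{Journal of Econometrics}, 169:48--53, 2012.
\bibitem[Higgins(2021)]{higgins} A. Higgins. Fixed $T$ estimation of linear panel data models with interactive fixed effects. arXiv:2110.05579, 2021.
\bibitem[Juodis and Weidner(2026)]{jw} A. Juodis and M. Weidner. Factor-augmented panel regressions and variance-weighted treatment effects. arXiv:2604.18078, 2026.
\bibitem[Marchenko and Pastur(1967)]{mp} V.~A. Marchenko and L.~A. Pastur. Distribution of eigenvalues for some sets of random matrices. \emph{Mathematics of the USSR-Sbornik}, 1:457--483, 1967.
\bibitem[Mestre(2008)]{mestre} X. Mestre. Improved estimation of eigenvalues and eigenvectors of covariance matrices using their sample estimates. \emph{IEEE Transactions on Information Theory}, 54:5113--5129, 2008.
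\bibitem[Nickell(1981)]{nickell} S. Nickell. Biases in dynamic models with fixed effects. \emph{Econometrica}, 49:1417--1426, 1981.
\bibitem[Oliveira(2016)]{oliveira} R.~I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probability Theory and Related Fields}, 166:1175--1194, 2016.
\bibitem[Pesaran(2006)]{pesaran} M.~H. Pesaran. Estimation and inference in large heterogeneous panels with a multifactor error structure. \emph{Econometrica}, 74:967--1012, 2006.
\bibitem[Voiculescu(1995)]{voiculescu} D. Voiculescu. Operations on certain non-commutative operator-valued random variables. \emph{Ast\'erisque}, 232:243--275, 1995.
\bibitem[von Soosten and Warzel(2019)]{vsw} P. von Soosten and S. Warzel. Random characteristics for Wigner matrices. \emph{Electronic Communications in Probability}, 24, 2019.
\bibitem[Wedin(1972)]{wedin} P.-\AA. Wedin. Perturbation bounds in connection with singular value decomposition. \emph{BIT}, 12:99--111, 1972.
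\bibitem[Zhu(2019)]{zhu} Y. Zhu. How well can we learn large factor models without assuming strong factors? arXiv:1910.10382, 2019.
\end{thebibliography}

\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}\setcounter{equation}{0}
\renewcommand{\thelemma}{A.\arabic{lemma}}\setcounter{lemma}{0}

We use Weyl's inequality $|\sigma_j(A+B)-\sigma_j(A)|\le|B|_\op$ freely. We also use that, for $m\le n$, the singular values of an $n\times m$ standard Gaussian matrix lie within $\sqrt m+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ \citep[Theorem II.13]{ds}.

The lower bounds are proved for $K=1$, and we then write $X=X_1$. For general $K$, append regressors with i.i.d.\ $\mathcal N(0,1)$ entries, independent of everything else, with $\beta_k=\delta_{kj}=0$. They carry no information about $\beta_1$. Conditioning on the other variables shows that regularity is preserved, with $\Sigma=I_K$.

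\subsection*{Auxiliary results}

\begin{lemma}\label{lem:slope}
Let $(A,A_1,\dots,A_K)$ be regular, and let $S^\circ$ be the Gram matrix of $(A_0,\dots,A_K)$, where $A_0=A+\sum_k\beta_kA_k$. Suppose that $|\widehat S-S^\circ|_\op=O_P(NT\eta_N)$ with $\eta_N\to0$. Then $\widehat\Sigma$ and $\widehat\sigma^2$ in \eqref{slope} are consistent, and $\widehat\beta=\beta^\circ+O_P(\eta_N)$, where $\sqrt{NT}(\beta^\circ-\beta)\xrightarrow{d}\mathcal N(0,\sigma^2\Sigma^{-1})$.
\end{lemma}
\textbf{Proof.} Applied to $S^\circ$, formula \eqref{slope} gives $\beta^\circ=\beta+(S^\circ_{XX})^{-1}(\langle A_k,A\rangle)_k$, which has the stated limit. It also gives consistent estimators of $\Sigma$ and $\sigma^2$. As a function of $\widehat S/(NT)$, \eqref{slope} is Lipschitz on bounded sets where the $XX$ block is close to $\Sigma$. \hfill$\Box$

\medskip
The map $\tau$ is the average of $M\mapsto OMO^*$ over $O=\diag(I_{K+1}\otimes O_1,O_2)$, with $O_1,O_2$ independent Haar unitary matrices. It is therefore a contraction for the operator and nuclear norms. An element $d=\diag(A\otimes I_N,\alpha I_T)$ of $\mathcal D$ has $|d|_*=N|A|_*+T|\alpha|\ge T|d|_\op$. Hence
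\begin{equation}\label{tau}
|\tau(M)|_\op\le|\tau(M)|_*/T\le|M|_*/T .
\end{equation}

\begin{lemma}\label{lem:fix}
Let $L$ be admissible for $W$ and let $|w|=L$. For $a$ in $\mathcal U=\{a\in\mathcal D:|a|_\op\le1/20\}$, put $G(a)=(I+a-H/w)^{-1}$ and $\Psi(a)=a+\tau(G(a))-I$.
\begin{enumerate}[\textup{(}i\textup{)}]
\item $G(a)$ exists, $|G(a)|_\op\le11/10$ and $|\tau(G(a))-I|_\op\le1/8$.
\item $\Psi$ maps $\mathcal U$ into itself and is $1/2$-Lipschitz for both the operator and the nuclear norm.
\item Its fixed point satisfies $|a(w)|_\op\le1/25$, and $|a-a(w)|_*\le2|\tau(G(a))-I|_*$ for all $a\in\mathcal U$.
\end{enumerate}
\end{lemma}
\textbf{Proof.} The matrix $H/w$ is normal, and its eigenvalues have modulus at most $1/200$ or at least $200$. Let $P$ be the spectral projector on the latter, so that $\mathrm{rank}(P)\le T/100$. Then $|G(0)-(I-P)|_\op\le1/100$. A Neumann series gives $G(a)=I-P+D$ with $|D|_\op\le1/10$. Together with \eqref{tau}, this proves (i).

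Let $b=a-a'$, and write $G(a')=I-P+D'$. By the resolvent identity,
$$\Psi(a)-\Psi(a')=\tau\big(b-G(a)bG(a')\big)=\tau\big(Pb+G(a)bP\big)-\tau\big(Db+G(a)bD'\big).$$
In either norm, the first term is at most $2.1|b|/100$, by \eqref{tau} and $|b|_\op\le|b|_*/T$. The second is at most $2.1|b|/10$. This gives the Lipschitz bound. Since $|\Psi(0)|_\op\le1/50$, $\Psi$ maps $\mathcal U$ into itself. Finally, a $1/2$-contraction satisfies $|a-a(w)|\le2|\Psi(a)-a|$, which gives (iii). \hfill$\Box$

\subsection*{Proof of Lemma \ref{lem:def}.}
Existence, uniqueness and convergence follow from Lemma \ref{lem:fix}. Uniqueness gives $a(w)^\top=a(w)$ and $a(\bar w)=\overline{a(w)}$, so $\widehat S^{FD}$ is real and symmetric. On an annulus of admissible radii, the iterates are holomorphic in $w$ and converge uniformly. Hence $a$ is holomorphic inside the annulus and continuous on it. By Cauchy's theorem, $\widehat S^{FD}=N(2\pi\mathrm i)^{-1}\oint wA(w)\,dw$ does not depend on the radius.

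\subsection*{Proof of Theorem \ref{thm:pca}.}
The first step is the perturbation argument of \citet{wedin}, in nuclear norm. We have $|\widehat M_zY_z|_\op=\sigma_{r_z+1}(Y_z)\le\rho$, so $|\widehat M_z\Pi_z|_\op\le2\rho$. Since $P_z=\Pi_z\Pi_z^+$,
$$\alpha_z:=|\widehat M_zP_z|_*\le2\rho|\Pi_z^+|_* .$$
Let $\widehat P_z=I-\widehat M_z$. Then $\widehat M_z-M_z=\widehat M_zP_z-\widehat P_zM_z$. Because $P_z$ and $\widehat P_z$ have equal rank, the two terms have the same singular values. Thus $|\widehat M_z-M_z|_*\le2\alpha_z$. Using $\Pi_k=\Pi_kP_v$, write
$$\widehat E_k-\widetilde E_k=(\widehat M_u\Pi_k)(P_v\widehat M_v)+(\widehat M_u-M_u)E_k\widehat M_v+M_uE_k(\widehat M_v-M_v).$$
The nuclear norm of this matrix is at most $4\rho(\alpha_u+\alpha_v)\le8\rho^2(|\Pi_u^+|_*+|\Pi_v^+|_*)$. Both $\widehat E_l$ and $\widetilde E_l$ have operator norm at most $\rho$. So \eqref{pcabound} follows from $|\langle A,B\rangle|\le|A|_*|B|_\op$.

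Under Assumption \ref{A1}, w.p.a.\ 1 we have $\rho<L<s_r/2-\rho$, and hence $\widehat r_z=r_z$. The right-hand side of \eqref{pcabound} is $O_P(NT\kappa_N)$. Lemma \ref{lem:slope} concludes the proof.

\subsection*{Proof of Theorem \ref{thm:low1}.}
\textbf{The first DGP.} Take $N$ large enough that $2r\le T$ and $t_j:=\sqrt{2N}/s_j<1$ for all $j$. Put $c_j=(1-t_j^2)^{1/2}$, and fix orthonormal vectors $v_1,\dots,v_r,w_1,\dots,w_r$ in $\R^T$. Let $\Lambda,E_0,E_1$ be independent standard Gaussian matrices, and set
$$\Gamma=\sum_jt_j^{-1}\lambda_jv_j^\top,\qquad Y=\Gamma+E_0,\qquad X=\Gamma+E_1 .$$
This is \eqref{model} with $\beta=0$ and $f_j=\sqrt Tv_j$. The singular values of $\Lambda$ are uniformly $\sqrt N(1+o_P(1))$, so $\sigma_j(\Pi_z)=\sqrt2\sigma_j(\Gamma)=s_j(1+o_P(1))$ uniformly. In suitable bases, $\widetilde E_0$ and $\widetilde E_1$ are independent $(N-r)\times(T-r)$ standard Gaussian matrices. Hence Assumption \ref{A1} holds.

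\medskip\noindent\textbf{The second DGP.} We keep the same $Y$ and $X$ and decompose them differently. Define
$$\lambda_j'=c_j\lambda_j+t_jE_1w_j,\quad g_j=-t_j\lambda_j+c_jE_1w_j,\quad v_j'=c_jv_j+t_jw_j,\quad w_j'=-t_jv_j+c_jw_j .$$
The vectors $\lambda_j',g_j,E_1v_j$, $j\le r$, are independent standard Gaussian vectors, and the $v_j',w_j'$ are orthonormal. For a number $h$ chosen below, put
$$\Gamma'=\sum_jt_j^{-1}\lambda_j'v_j'^\top,\qquad E_0'=Y-\Gamma',\qquad E_1'=X-\Gamma',\qquad E'=E_0'-hE_1'.$$
Then $Y=hX+(1-h)\Gamma'+E'$ and $X=\Gamma'+E_1'$, which is \eqref{model} with $\beta=h$. The matrices $\Gamma'$ and $\Gamma$ have singular values with the same distribution. Substituting $\lambda_j=c_j\lambda_j'-t_jg_j$ and $v_j=c_jv_j'-t_jw_j'$ gives
$$\Gamma-\Gamma'=\sum_j(\lambda_j',g_j)\begin{pmatrix}-t_j&-c_j\\-c_j&t_j\end{pmatrix}(v_j',w_j')^\top .$$
The $2\times2$ matrices are orthogonal. So $|\Gamma-\Gamma'|_\op$ is the norm of an $N\times2r$ standard Gaussian matrix, which is $O_P(\sqrt N)$. This proves Assumption \ref{A1} (i) and (ii).

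It remains to check regularity. The projected errors are $M_u'YM_v'$ and $M_u'XM_v'$, where $M_u'$ and $M_v'$ project off the $\lambda'_j$ and the $v'_j$. Condition on the $\lambda_j'$, and let the columns of $Q$ be an orthonormal basis of the range of $M_u'$. An orthonormal basis of the range of $M_v'$ consists of the $w_j'$ and of $T-2r$ vectors $e$ orthogonal to all $v_j,w_j$. We have $\Gamma e=0$, $\Gamma w_j'=-\lambda_j$ and $E_1w_j=t_j\lambda_j'+c_jg_j$. Therefore
\begin{align*}
Q^\top Ye&=Q^\top E_0e,& Q^\top Yw_j'&=t_jQ^\top g_j+Q^\top E_0w_j',\\
Q^\top Xe&=Q^\top E_1e,& Q^\top Xw_j'&=(t_j+c_j^2)Q^\top g_j-t_jQ^\top E_1v_j .
\end{align*}
In these bases, the projected errors consist of $(N-r)(T-r)$ independent centered Gaussian pairs $(y,x)$. Their covariance matrices converge uniformly to $I_2$, since $\max_jt_j\to0$. Choose
$$h=\frac{\sum\E[xy]}{\sum\E[x^2]}=\frac{\sum_jt_j(t_j+c_j^2)}{T-2r+\sum_j\{(t_j+c_j^2)^2+t_j^2\}}=(1+o(1))\frac{\sum_jt_j}{T}=(\sqrt2+o(1))\kappa_N .$$
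Then $\sum x(y-hx)$ has mean exactly zero. Its terms are independent, with variances tending uniformly to one and bounded fourth moments. Lyapunov's theorem and the law of large numbers give regularity with $\sigma^2=\Sigma=1$.

\subsection*{Proof of Lemma \ref{lem:iid}.}
For independent standardized entries, $\Var(x^\top Mx)\le(2+\max_i\E x_i^4)|M|_2^2$. For the event $\mathcal A$, we use Theorem 1.1 of \citet{oliveira}. Let $x_1,\dots,x_n$ be i.i.d.\ in $\R^r$, with $\E x_1x_1^\top=I$ and $\E(v^\top x_1)^4\le m^2|v|_2^4$ for all $v$. The theorem states that, with probability at least $1-\eta$, the smallest eigenvalue of $n^{-1}\sum_ix_ix_i^\top$ is at least $1-c_0m\{(r+2\log(2/\eta))/n\}^{1/2}$, where $c_0$ is universal. It applies to the rows of $\Lambda$ and $F$ with bounded $m$, and $r=o(T)$.

Multiplication by $O_n^\top$ removes the means, and preserves the identity covariance and the variance bound. For centered $F$, it lowers $F^\top F/T$ by $\bar f\bar f^\top$, where $\bar f$ is the average row and $\E|\bar f|_2^2=r/T\to0$. The same holds for $\Lambda$.

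\subsection*{Proof of Theorem \ref{thm:fd}.}
We take $c\le1/200$. The constant $C$ may change from line to line.

\medskip\noindent\textbf{Step 1: adding the factors one at a time.} Let $\nu_j$ be the unit vector proportional to $(\delta_{0j},\dots,\delta_{Kj})^\top$, and put
$$U_j=\begin{pmatrix}\nu_j\otimes\lambda_j/\sqrt N&0\\0&f_j/\sqrt T\end{pmatrix},\qquad J=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad H_j=H_0+\sum_{i\le j}\theta_iU_iJU_i^\top .$$
Here $H_0$ is built from $E_v^\top$ as $H$ is from $W$. Thus $H_r=H$. Let $W_j$ be the upper right block of $H_j$.

Let $\mathcal A_j$ be the event defined like $\mathcal A$ from the first $j$ columns of $\Lambda$ and $F$, with $\mathcal A_0$ the sure event. These events decrease to $\mathcal A_r=\mathcal A$. On $\mathcal A_j$, for every $x\in\R^j$,
$$\Big|\sum_{i\le j}x_i\nu_i\otimes\lambda_i\Big|_2^2=\sum_{k=0}^K\Big|\sum_{i\le j}x_i\nu_{ki}\lambda_i\Big|_2^2\ge\frac N4|x|_2^2 .$$
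So $W_j-W_0$ has rank $j$, and its nonzero singular values are at least $\underline\theta/4$. By Weyl's inequality, every $L\in[200\rho,\underline\theta/1000]$ is admissible for $W_j$ on $\mathcal A_j$. With Lemma \ref{lem:def}, this proves the first claim. From now on $L=200\rho$.

\medskip\noindent\textbf{Step 2: a nonrandom approximation of $a(w)$.} Let $a_0(w)$ solve \eqref{fixed} with $H_0$ in place of $H$. Every radius at least $L$ is admissible for $W_0$, and the iterates are holomorphic in $z=1/w$ on the whole disc $|z|\le1/L$. Hence $a_0$ is holomorphic in $z$ inside the disc and continuous on it, and it vanishes at $z=0$. Since $\tau(H_0)=0$, expanding \eqref{fixed} gives $a_0=\sum_{m\ge2}\tau((zH_0-a_0)^m)$. It follows that $a_0=z^2\tau(H_0^2)+O(|z|^3)$ as $z\to0$. The upper left block of $\tau(H_0^2)$ is $(S/N)\otimes I_N$.

For $j\ge1$, put $\zeta_j=w/\theta_j$, so that $|\zeta_j|\le1/1000$. Define
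\begin{gather*}
\bar B_j=(\zeta_jJ-I_2)^{-1}=-\frac{I_2+\zeta_jJ}{1-\zeta_j^2},\\
\pi_j=\E[U_j\bar B_jU_j^\top]=-\frac1{1-\zeta_j^2}\,\diag\Big(\frac{\nu_j\nu_j^\top\otimes I_N}N,\ \frac{I_T}T\Big).
\end{gather*}
Then $\pi_j\in\mathcal D$, $|\pi_j|_\op\le2/T$ and $|\pi_j|_*\le3$. Let $a_j=a_0+\sum_{i\le j}\pi_i$. We have $|a_j|_\op\le1/25+2r/T\le1/20$, so $a_j\in\mathcal U$.

Each $\pi_j$ is holomorphic in $w$ on $|w|<\theta_j$, and so contributes nothing to the integral in \eqref{SFD}. Therefore \eqref{SFD} with $a_r(w)$ in place of $a(w)$ equals $S$ exactly. On $\mathcal A_j$, define
$$G_j=(I+a_j-H_j/w)^{-1},\qquad \Delta_j(w)=|\tau(G_j)-I|_* .$$
Note that $\Delta_0=0$. By Lemma \ref{lem:fix} (iii), on $\mathcal A$,
\begin{equation}\label{reduce}
|\widehat S^{FD}-S|_\op\le\frac{L^2}{2\pi}\int_0^{2\pi}|a(w)-a_r(w)|_*\,d\vartheta\le\frac{L^2}\pi\int_0^{2\pi}\Delta_r(w)\,d\vartheta .
\end{equation}
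It is thus enough to show that $\E[\Delta_r(w)\mathbf 1_{\mathcal A}]\le C\sqrt{r/T}$ for each fixed $w$ with $|w|=L$.

\medskip\noindent\textbf{Step 3: moments.} Fix $j$, and drop this index from $U_j$, $\nu_j$, $\zeta_j$ and $\bar B_j$. Let $\E_{j-1}$ be the expectation given $(\lambda_i,f_i)_{i<j}$. Let $M$ be a complex matrix that depends only on these variables, and write $\tau(M)=\diag(A\otimes I_N,\alpha I_T)$. Then
\begin{equation}\label{mom}
\begin{gathered}
\E_{j-1}[U^\top MU]=\diag(\nu^\top A\nu,\ \alpha),\\
\E_{j-1}\big|U^\top MU-\E_{j-1}[U^\top MU]\big|_\op^2\le C|M|_\op^2/T .
\end{gathered}
\end{equation}
Indeed, the diagonal entries are quadratic forms in $\lambda_j/\sqrt N$ and $f_j/\sqrt T$, to which Assumption \ref{A2} (i) applies. The other entries are bilinear forms, with mean zero and second moment at most $|M|_\op^2/N$.

On $\mathcal A_{j-1}$, define
$$G=(I+a_j-H_{j-1}/w)^{-1},\qquad q=U^\top GU,\qquad \xi=q-\E_{j-1}q,\qquad e=\E_{j-1}q-I_2 .$$
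Define also the linear maps $\mathcal L(B)=\tau(GUBU^\top G)$ and $\bar{\mathcal L}=\E_{j-1}\mathcal L$, from $\C^{2\times2}$ to $\mathcal D$. We write $\|\cdot\|$ for their norm, from the operator norm to the nuclear norm. Put
$$\eta_j=|\xi|_\op+\|\mathcal L-\bar{\mathcal L}\|,\qquad m_j=(\mathcal L-\bar{\mathcal L})(\bar B)+\bar{\mathcal L}(\bar B\xi\bar B),$$
and set $\eta_j=0$ and $m_j=0$ outside $\mathcal A_{j-1}$.

Let $\Phi$ range over the $(K+1)^2+1$ elements of $\mathcal D$ for which $(A,\alpha)$ has one entry equal to one and the others zero. Each has operator norm one. On $\mathcal D$, the nuclear norm is equivalent to the Euclidean norm of the coordinates $\tr(\Phi d)$, with constants depending only on $K$. Moreover, $\tr(\Phi\mathcal L(B))=\tr(B\,U^\top G\Phi GU)$. So \eqref{mom} and Lemma \ref{lem:fix} (i) give $\|\bar{\mathcal L}\|\le C$ and
\begin{equation}\label{mart}
\E_{j-1}\eta_j^2\le C/T,\qquad \E_{j-1}m_j=0,\qquad |m_j|_*\le C\eta_j .
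\end{equation}

\medskip\noindent\textbf{Step 4: one increment.} We claim that, on $\mathcal A_j$,
\begin{equation}\label{incr}
|\tau(G_j-G_{j-1})-m_j|_*\le C\left(\eta_j^2+\frac{1+\Delta_{j-1}}T\right).
\end{equation}
The resolvent identity gives $G_{j-1}-G=G\pi_jG_{j-1}$. This matrix has nuclear norm at most $C$ and operator norm at most $C/T$. Since $\bar{\mathcal L}(\bar B)=\tau(G\pi_jG)$, we get
\begin{equation}\label{shift}
|\tau(G_{j-1}-G)-\bar{\mathcal L}(\bar B)|_*\le|G\pi_j(G_{j-1}-G)|_*\le C/T .
\end{equation}
By \eqref{mom}, \eqref{tau} and Lemma \ref{lem:fix} (i),
\begin{equation}\label{e}
|e|_\op\le|\tau(G)-I|_\op\le\min\{1/8,\ (\Delta_{j-1}+C)/T\}.
\end{equation}

Suppose first that $\eta_j\le1/4$. Then $|q-I_2|_\op\le3/8$, so $B=(\zeta J-q)^{-1}=(\bar B^{-1}-\xi-e)^{-1}$ exists. A Neumann series gives
$$|B-\bar B|_\op\le C(\eta_j+|e|_\op),\qquad |B-\bar B-\bar B\xi\bar B|_\op\le C(\eta_j^2+|e|_\op).$$
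By the Woodbury formula, $G_j=G+GUBU^\top G$. Hence
$$\tau(G_j-G)=\mathcal L(\bar B)+\bar{\mathcal L}(B-\bar B)+(\mathcal L-\bar{\mathcal L})(B-\bar B).$$
The right-hand side differs from $\bar{\mathcal L}(\bar B)+m_j$ by at most $C(\eta_j^2+|e|_\op)$ in nuclear norm. With \eqref{shift} and \eqref{e}, this proves \eqref{incr}.

Suppose now that $\eta_j>1/4$. On $\mathcal A_j$, the matrix $G_j-G$ has rank at most two and operator norm at most $11/5$. So the left-hand side of \eqref{incr} is at most $C(1+\eta_j)$, which is bounded by a constant times $\eta_j^2$.

\medskip\noindent\textbf{Step 5: summation.} Let $\Delta^*=\max_{j\le r}\Delta_j$. On $\mathcal A$, summing \eqref{incr} gives
$$\Delta^*\le\max_{j\le r}\Big|\sum_{i\le j}m_i\Big|_*+C\sum_{j\le r}\eta_j^2+\frac{Cr}T+\frac{Cr}T\Delta^* .$$
Choose $c$ so small that the last term is at most $\Delta^*/2$. By \eqref{mart} and Doob's inequality, applied to the coordinates $\tr(\Phi m_i)$, the first term has expectation at most $C\sqrt{r/T}$. The second has expectation at most $Cr/T$. Therefore $\E[\Delta^*\mathbf 1_{\mathcal A}]\le C\sqrt{r/T}$, and \eqref{reduce} concludes the proof.

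\subsection*{Proof of Corollary \ref{cor:fd}.}
Condition on the errors, and take $\rho=\max(|E_v|_\op,\sqrt N)$. W.p.a.\ 1, $\mathcal A$ holds and $200\rho\le L\le\underline\theta/1000$. Theorem \ref{thm:fd} and Markov's inequality give $|\widehat S^{FD}-S|_\op=O_P(N\sqrt{r/T})=O_P(NT\omega_N)$. Now apply Lemma \ref{lem:slope}. The argument holds for any random $L$ with $\sqrt N=o_P(L)$ and $L=o_P(\underline\theta)$.

\subsection*{Proof of Theorem \ref{thm:low2}.}
\textbf{Step 1: a family of DGPs.} Fix a constant $c>0$ and a sequence $0\le h\le c\,\omega_N$. We define a DGP $\P_h$ with $\beta=h$, for large $N$. The loadings are i.i.d.\ $\mathcal N(0,1)$, and the factors are i.i.d.\ uniform on $\{-1,1\}$. Put
$$d_j=\frac{s_j}{\sqrt{2NT}},\qquad \delta_{1j}=d_j,\qquad \delta_{0j}=d_j-\frac h{rd_j},\qquad k_j=d_j^2-\delta_{0j}^2,\qquad k=\sum_jk_j .$$
By \eqref{standing}, $Td_r^2\to\infty$, so $h/(rd_j^2)\to0$ uniformly in $j$. Hence $0\le k_j\le2h/r$, $\theta_j\sim s_j$, and $\delta_j=\delta_{0j}-hd_j\sim d_j$.

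Let $B$ be a $T\times T$ matrix with zero diagonal and i.i.d.\ $\mathcal N(0,1/(400T))$ entries elsewhere. Let $R=(B'+B'^\top)/\sqrt2$, where $B'$ is an independent copy of $B$. Define
$$\mathcal G=\left\{(B,R):\ |B|_\op\le1/5,\ |R|_\op\le1/5,\ |\tr(B^2)|\le\sqrt T\right\}.$$
We have $|B|_\op\le1/10+o_P(1)$ and $\E[\tr(B^2)^2]\le1$, so $(B,R)\in\mathcal G$ w.p.a.\ 1. Given $(B,R)\in\mathcal G$, the rows of $(E_0,E_1)$ are i.i.d.\ centered Gaussian vectors with covariance
$$\begin{pmatrix}(1+k)I_T+R&hI_T+B\\hI_T+B^\top&I_T\end{pmatrix}.$$
Outside $\mathcal G$, we use the same formula with $B=R=0$. For large $N$, the eigenvalues of this matrix lie in $[1/2,3/2]$. The loadings, the factors and $(B,R,E_0,E_1)$ are mutually independent, and $E=E_0-hE_1$.

\medskip\noindent\textbf{Step 2: $\P_h$ belongs to the class.} Conditions (i) to (iii) of Assumption \ref{A2} follow from the construction and Lemma \ref{lem:iid}. The bound on the eigenvalues gives $|E_v|_\op=O_P(\sqrt N)$.

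Given $(B,R)\in\mathcal G$, the entries of $E_1$ have variance one and those of $E$ have variance $1+k-h^2\to1$. So $|E_1|_2^2/(NT)$ and $|E|_2^2/(NT)$ tend to one in probability. The covariance matrix between a row of $E$ and the same row of $E_1$ is $B$, which has zero diagonal. Hence $\xi=\langle E_1,E\rangle/\sqrt{NT}$ has conditional mean zero, and conditional variance $1+k-h^2+\tr(B^2)/T\to1$. The same holds outside $\mathcal G$, with $B=0$.

Conditionally, $\xi$ is a linear combination of independent centered $\chi^2_1$ variables, with coefficients that are uniformly $O((NT)^{-1/2})$. Therefore, for each fixed $t\in\R$,
\begin{equation}\label{mgf}
\psi(t):=\log\E[e^{t\xi}\mid B,R]\to t^2/2\qquad\text{uniformly in }(B,R).
\end{equation}
This proves regularity with $\sigma^2=\Sigma=1$. Finally, $\E[E\mid E_1,B,R]=E_1B^\top\mathbf 1_{\mathcal G}$. The matrix $E_1$ is independent of $(B,R)$, and $B\mathbf 1_{\mathcal G}$ has mean zero by symmetry. So $\E[E\mid X,\Lambda,F]=0$.

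\medskip\noindent\textbf{Step 3: comparison of $\P_h$ and $\P_0$.} Define
$$\Xi=\sum_jd_j^2f_jf_j^\top,\qquad D_B=\frac hr\sum_j(f_jf_j^\top-I_T),\qquad D_R=\sum_jk_j(f_jf_j^\top-I_T).$$
Because the factors are signs, $D_B$ and $D_R$ have zero diagonal. Under $\P_h$, given $F$ and $(B,R)\in\mathcal G$, the rows of $(Y,X)$ are i.i.d.\ centered Gaussian vectors with covariance
\begin{equation}\label{cov}
\begin{pmatrix}\Xi+I_T+(R-D_R)&\Xi+(B-D_B)\\ \Xi+(B-D_B)^\top&\Xi+I_T\end{pmatrix}.
\end{equation}
Let $V=(F,B-D_B,R-D_R)$ under $\P_h$, and $V=(F,B,R)$ under $\P_0$. The matrix \eqref{cov} is the same function of $V$ under both. Given $F$, the two laws of $V$ are Gaussian and differ by a shift. The Kullback--Leibler divergence between the laws of $V$, in either direction, is therefore
\begin{equation}\label{KL}
200\,T\,\E\left[|D_B|_2^2+\tfrac12|D_R|_2^2\right]\le200\,T^3\left(\frac{h^2}r+\frac12\sum_jk_j^2\right)\le600\,\frac{h^2}{\omega_N^2}.
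\end{equation}
This is bounded, so the two laws of $V$ are mutually contiguous.

Let $\mathcal B$ be the set of triples $(F,B'',R'')$ such that both $(B'',R'')$ and $(B''+D_B,R''+D_R)$ lie in $\mathcal G$. The first requirement holds w.p.a.\ 1 under $\P_0$, and the second under $\P_h$. By contiguity, $V\in\mathcal B$ w.p.a.\ 1 under both. By \eqref{cov}, for $V\in\mathcal B$ the conditional law of the data given $V$ is the same under $\P_0$ and $\P_h$.

\medskip\noindent\textbf{Proof of (i).} Take $h=\omega_N/40$, $\P^{(0)}=\P_0$ and $\P^{(1)}=\P_h$. By Step 3 and Pinsker's inequality, the total variation distance between the two laws of $(F,Y,X)$ is at most $(3/16)^{1/2}+o(1)$. This is below $1/2$ for large $N$. The events $\{|\widehat\beta|<h/2\}$ and $\{|\widehat\beta-h|<h/2\}$ are disjoint, so the two error probabilities sum to at least $1/2$.

\medskip\noindent\textbf{Proof of (ii).} If \eqref{cond2} fails, there is a $c>0$ such that $c\,\omega_N\ge(NT)^{-1/2}$ along a subsequence. Take $h=\min\{(NT)^{-1/2},c\,\omega_N\}$, and fix $t>0$.

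Define $\mathbb Q$ from $\P_h$ by multiplying the conditional density of $(E_0,E_1)$ given $(B,R)$ by $e^{t\xi-\psi(t)}$. The equations $Y=\Pi_0+E_0$ and $X=\Pi_1+E_1$ are unchanged. We view $\mathbb Q$ as a DGP with $\beta=h+t/\sqrt{NT}$, so that its regression error is $E-tE_1/\sqrt{NT}$.

We check that $\mathbb Q$ belongs to the class. The errors are still independent of $(\Lambda,F)$. By \eqref{mgf}, the density $e^{t\xi-\psi(t)}$ has bounded second moment, so the $O_P$ and $o_P$ statements of Step 2 remain valid. Under $\mathbb Q$, the conditional cumulant generating function of $\xi$ is $\psi(t+u)-\psi(t)\to tu+u^2/2$. Hence
$$\frac{\langle E_1,E-tE_1/\sqrt{NT}\rangle}{\sqrt{NT}}=\xi-t\frac{|E_1|_2^2}{NT}\xrightarrow{d}\mathcal N(0,1),$$
and regularity holds with $\sigma^2=\Sigma=1$.

The law of $V$ is the same under $\mathbb Q$ and $\P_h$. Given $V$, the divergence of the law of the errors under $\P_h$ from their law under $\mathbb Q$ is $\psi(t)$, because $\xi$ is conditionally centered. Consider the statistic $(V,(Y,X)\mathbf 1_{\{V\in\mathcal B\}})$. By Step 3, the chain rule and the data processing inequality, the divergence of its law under $\P_0$ from its law under $\mathbb Q$ is at most $600c^2+t^2/2+o(1)$.

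Suppose that $\widehat\beta$ has the oracle limit. The variable $\sqrt{NT}\,\widehat\beta\,\mathbf 1_{\{V\in\mathcal B\}}$ is a function of this statistic. Along the subsequence, it converges in distribution to $\mathcal N(0,1)$ under $\P_0$ and to $\mathcal N(1+t,1)$ under $\mathbb Q$. The divergence is lower semicontinuous under weak convergence, so
$$(1+t)^2/2\le600c^2+t^2/2 .$$
This is false for $t=600c^2$.

\subsection*{Proof of Corollaries \ref{cor:one} and \ref{cor:two}.}
The upper bounds and the sufficiency of \eqref{cond1} and \eqref{cond2} are given by Theorem \ref{thm:pca} and Corollary \ref{cor:fd}.

Each class contains a DGP with $\beta=0$ and i.i.d.\ $\mathcal N(0,1)$ errors, independent of the factors and loadings. Change $\beta_1$ to $(NT)^{-1/2}$, and adjust the $\delta_j$ so that $\Pi_0$ is unchanged. The new DGP is in the class, and its divergence from the old one is at most $1/2$. So no estimator has error $o_P((NT)^{-1/2})$ along any subsequence under both. Theorems \ref{thm:low1} and \ref{thm:low2} (i) give the same conclusion for $\kappa_N$ and $\omega_N$. Passing to a subsequence on which one of the two terms dominates proves that the rates are optimal.

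The necessity of \eqref{cond2} is Theorem \ref{thm:low2} (ii). For \eqref{cond1}, an estimator has the same law under the two DGPs of Theorem \ref{thm:low1}. It can have the oracle limit under both only if $\sqrt{NT}\kappa_N\to0$.

\subsection*{Proof of Lemma \ref{lem:tune}.}
Let $z\in\{u,v\}$ under Assumption \ref{A1}, and $z=v$ under Assumption \ref{A2}. In the second case, $r_v=r$ and $\sigma_r(\Pi_v)\ge\underline\theta/4$ on $\mathcal A$, by Step 1 of the proof of Theorem \ref{thm:fd}. In both cases, $|E_z|_\op=O_P(\sqrt N)=o_P(\sigma_{r_z}(\Pi_z))$.

By Weyl's inequality, the ratio that defines $\check r_z$ is uniformly $(1+o_P(1))\sigma_j(\Pi_z)/\sigma_{j+1}(\Pi_z)$ for $j<r_z$, and uniformly $O_P(1)$ for $j>r_z$. At $j=r_z$, it is at least
$$(1+o_P(1))\,\sigma_{r_z}(\Pi_z)/\max(|E_z|_\op,\sqrt N),$$
which is of larger order than both. So $\check r_z=r_z$ w.p.a.\ 1, and this is all that Theorem \ref{thm:pca} requires.

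Under Assumption \ref{A2}, let $j$ be such that $\theta_j=\underline\theta$. Removing factor $j$ from $\Pi_v$ leaves a matrix of rank below $r$. Hence $\sigma_r(\Pi_v)\le\underline\theta|\lambda_j|_2|f_j|_2/\sqrt{NT}=O_P(\underline\theta)$. The proposed $L$ is thus of exact order $(\underline\theta\sqrt N)^{1/2}$ in probability, and the last sentence of the proof of Corollary \ref{cor:fd} applies.

\end{document}
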